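# THE TRAVELING REPAIRMAN PROBLEM WITH MANY VISITS TO FEW CITIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Each of $n$ cities is to be visited a prescribed number of times, given in binary, so as to minimize the weighted sum of the arrival times. We solve this problem exactly in time $(2+\log K)^{n^{O(\log n)}}L^{O(1)}$, where $K$ is the total number of visits and $L$ is the input length. This is polynomial for every fixed $n$. The form of the exponent is optimal: no algorithm runs in time $L^{n^{o(\log n)}}$, unless every problem in NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$. Moreover, none runs in time $f(n)L^{O(1)}$, unless FPT = W[1]. Both lower bounds hold for unit weights and asymmetric distances obeying the triangle inequality. The exponent comes from a structure theorem: some optimal tour consists of $n^{O(\log n)}$ single arcs and repeated cycles, and $n^{\Omega(\log n)}$ are sometimes necessary. Polynomial solvability extends to piecewise linear costs of integer arrival times, when the numbers of cities, repairmen and pieces are fixed.

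**Keywords:** Minimum latency, high-multiplicity scheduling, sequence-dependent setup times, parametric shortest paths, Davenport–Schinzel sequences, integer quadratic programming.

## 1. Introduction

The *many-visits repairman problem* has as input a depot $0$, cities $1,\dots,n$, integer distances $d_{ij}\ge0$, integer weights $w_i\ge 0$, and positive integers $k_1,\dots,k_n$ with sum $K$. Distances need not be symmetric, and $d_{ii}$ may be positive. A *tour* is a sequence $v_1,\dots,v_K$ in which city $i$ occurs $k_i$ times. With $v_0=0$, its $t$-th visit takes place at time $C_t=\sum_{s\le t}d_{v_{s-1}v_s}$. We seek a tour of least *latency* $\sum_t w_{v_t}C_t$. All numbers are written in binary, and $L$ denotes the input length. We assume $n\ge2$, and take logarithms to base 2.

Think of the cities as types of aircraft waiting to land, of $d_{ij}$ as the required separation, and of $w_i$ as a number of passengers. Then $C_K$ is the time at which the runway becomes free, while the latency is the total delay of the passengers. The dynamic program of Psaraftis [Ps] minimizes either quantity in $O(n^2\prod(k_i+1))$ steps, which is exponential in $L$ even for fixed $n$.

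For the first objective, Cosmadakis and Papadimitriou [CP] obtained time $f(n)\log K$. Later work made the dependence on $n$ singly exponential [BKMV, KLNSW]. All these algorithms rest on the fact that the length of a tour depends only on how often each arc is used. Latency also depends on the order of the arcs, and [CP] single out the restriction on the objective as the drawback of their method. To our knowledge, no algorithm for latency was known that is polynomial in $L$ for every fixed $n$.

We give one, with running time $(2+\log K)^{n^{O(\log n)}}L^{O(1)}$ (Theorem 2). It extends to a fixed number of machines with release dates, deadlines, weighted tardiness and similar costs (Theorem 3). We then show that the exponent $n^{\Theta(\log n)}$ is inherent, unless all of NP can be solved in time $2^{N^{o(1)}}$ (Theorem 4). A bound of the kind achieved in [CP] is impossible unless FPT = W[1] (Theorem 5). Finally, in the general model of [Ps], where the cost of a step depends on the visits still to be made, affine costs are tractable for every fixed $n$, whereas quadratic costs are PSPACE-complete for some fixed $n$ (Theorem 6).

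Our approach is as follows. Call a single arc, or a simple cycle traversed several times in succession, a *block*. We show that some optimal tour has only $n^{O(\log n)}$ blocks, however large the $k_i$ are. The algorithm has three steps:

1. List all *patterns*, that is, all sequences of at most this many blocks that fit together into a walk from the depot, with the numbers of repetitions left as unknowns.
2. For each pattern, the numbers of visits are affine functions of the unknowns, and the latency is quadratic. Solve the resulting integer quadratic program, which need not be convex.
3. Output the best pattern with its numbers of repetitions.

Section 2 bounds the number of blocks. It combines Smith's ratio rule [Sm] with Gusfield's doubling argument for parametric shortest paths [Gu]; Davenport–Schinzel sequences were brought into the latter argument in [GR]. The closest earlier structural result that we know is Bodart's theorem that rational subsets of the Heisenberg group are images of bounded regular languages [Bo]. Section 3 analyzes the algorithm. For step 2 it relies on the recent discovery of Ari and Hildebrand [AH] that bounded integer quadratic programming is polynomial in fixed dimension. Section 4 contains the lower bounds. The main one turns the parametric shortest path examples of [Ca, MS, GR] into a clock that presents the repairman with $n^{\Omega(\log n)}$ binary choices.

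## 2. The Shape of Optimal Tours

### 2.1 Rearrangements

We regard a walk as a word whose letters are arcs. Subwalks are always contiguous. A *cycle* is a nonempty closed walk that repeats no city except its starting point; cycles with different starting points count as different. A *rearrangement* of a walk is a walk with the same endpoints and the same multiset of arcs.

Give each arc a length $p(e)\ge0$ and a weight $w(e)$ of either sign, and extend $p,w$ additively to walks. The latency of $e_1e_2\cdots$ is $\sum_{s\le t}p(e_s)w(e_t)$. For tours we take $p(i,j)=d_{ij}$ and $w(i,j)=w_j$, and count the depot as one more city.

**Theorem 1:** Every walk on $n$ cities has a rearrangement of no greater latency that is a concatenation of $n^{O(\log n)}$ blocks.

We prove this through three lemmas. The first applies to any *pairwise* cost, meaning one of the form
$$\sum_t\gamma(e_t)+\sum_{s<t}\beta(e_s,e_t).$$
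Extend $\beta$ additively in each argument, and put $[X,Y]=\beta(X,Y)-\beta(Y,X)$. Replacing a factor $XY$ of a word by $YX$ lowers the cost by exactly $[X,Y]$. For latency, $[X,Y]=p(X)w(Y)-p(Y)w(X)$.

Fix an order on the arcs. A walk is *canonical* if it is the lexicographically first among its cheapest rearrangements.

**Lemma 1:** Let $W$ be canonical for a pairwise cost, and suppose that $S$ different cycles occur as subwalks of $W$. Then $W$ is a concatenation of at most $n(S+1)$ blocks.

*Proof:* Suppose $CYC$ is a subwalk, where $C$ is a cycle. Replacing it by $CCY$ or by $YCC$ changes the cost by $[C,Y]$ or $-[C,Y]$, respectively. Neither change is negative, so both are zero. Lexicographic minimality now gives both $CY\ge YC$ and $YC\ge CY$. Commuting words are powers of a common word, and $C$ repeats no letter. Hence $Y$ is a power of $C$.

Now read $W$ from the left. While at least $n$ arcs remain, the next $n$ contain a cycle $C$. Take the fewer than $n$ arcs before it as single blocks, and then take the longest possible power of $C$. By the first paragraph, $C$ does not occur again. This step is therefore performed at most $S$ times. ∎

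### 2.2 Forbidden Alternations

For the rest of this section the cost is latency. We may assume that all lengths are positive. Indeed, there are finitely many rearrangements, so one that is cheapest for the lengths $p(e)+\varepsilon$, with $\varepsilon>0$ small enough, is also cheapest for $p$.

**Lemma 2:** Let $P\ne Q$ be walks with the same endpoints and the same number of arcs. A canonical walk does not contain four disjoint subwalks $P,Q,P,Q$ in this order.

*Proof:* Suppose it contains $PM_1QM_2PM_3Q$. Then $A_1=PM_1$, $A_2=QM_2$ and $A_3=PM_3$ are consecutive closed walks at the same city. Neighbors among them can be interchanged, so
$$\frac{w(A_1)}{p(A_1)}\ge\frac{w(A_2)}{p(A_2)}\ge\frac{w(A_3)}{p(A_3)}.$$
Consequently the three numbers
$$h_i=\frac{[Q,A_i]-[P,A_i]}{p(A_i)}=\bigl(p(Q)-p(P)\bigr)\frac{w(A_i)}{p(A_i)}-\bigl(w(Q)-w(P)\bigr)$$
form a monotone sequence.

Swapping the $P$ and the $Q$ on either side of $M_1$ changes the cost by
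$$[Q,M_1]+[Q,P]+[M_1,P]=p(A_1)h_1.$$
Likewise, the swaps across $M_2$ and $M_3$ change it by $-p(A_2)h_2$ and $p(A_3)h_3$. Thus $h_1\ge0$, $h_2\le0$ and $h_3\ge0$. By monotonicity $h_2=0$, and one of $h_1,h_3$ is zero too.

So there are two swaps that cost nothing. At the earlier of its two positions, one replaces $P$ by $Q$ and the other replaces $Q$ by $P$. One of them gives a lexicographically smaller walk, a contradiction. ∎

**Lemma 3:** If a canonical walk has $F(\ell)$ different subwalks with $\ell$ arcs, then $F(2\ell)\le8\ell nF(\ell)$.

*Proof:* Let $F_{ab}$ count the different subwalks with $\ell$ arcs from $a$ to $b$. Fix cities $a,b,c$ and a residue modulo $2\ell$. List in order the subwalks $P_1Q_1,P_2Q_2,\dots$ that start at a position with this residue, where $P_i$ goes from $a$ to $b$ and $Q_i$ from $b$ to $c$, each in $\ell$ arcs. These occurrences are disjoint.

A sequence on $r$ symbols with no alternation of length four changes its value at most $2r-2$ times [DS]. By Lemma 2 this applies to both $(P_i)$ and $(Q_i)$. The list therefore has at most $2F_{ab}+2F_{bc}$ different members. Summing over $a,b,c$ and the $2\ell$ residues gives the bound. ∎

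*Proof of Theorem 1:* Take the canonical rearrangement, and let $\ell$ be the least power of two with $\ell\ge n$. We may assume that the walk has at least $\ell$ arcs. Since $F(1)\le n^2$, Lemma 3 gives $F(\ell)\le n^2(8n^2)^{\lceil\log n\rceil}$. Every cycle that occurs lies within a subwalk of $\ell$ arcs, and each such subwalk contains at most $\ell$ cycles. Lemma 1 therefore applies with $S\le\ell F(\ell)=n^{O(\log n)}$. ∎

## 3. Analysis of the Algorithm

### 3.1 Solving the Quadratic Programs

Polynomial solvability in fixed dimension is due to [AH], as is the idea of working in cells within which reflections remain feasible. We include a proof because we need an explicit bound. The simplex used in it comes from [Le].

**Proposition 1:** Suppose that $\mathcal S=\{x\in\mathbb Z^m:x\ge0,\ Ax=b\}$ lies in $[0,U]^m$. A rational quadratic polynomial $q$ can be minimized over $\mathcal S$ in time $m^{O(m)}(2+\log U)^m$ times a fixed polynomial in the length of $A,b,U,q$.

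*Proof:* Divide the range of each coordinate into $\{0\}$ and the intervals $[2^j,2^{j+1})$. This gives at most $(2+\log U)^m$ cells. Let $x^*$ be optimal, and let $y\in\mathcal S$ lie in the same cell. Then $2x^*-y\in\mathcal S$. If $Q$ is the homogeneous quadratic part of $q$, it follows that
$$2Q(x^*-y)=q(y)+q(2x^*-y)-2q(x^*)\ge0.$$
Hence
$$\nabla q(y)\cdot(x^*-y)\le q(x^*)-q(y).\tag{1}$$

For each cell and each residue class of $\mathbb Z^m$ modulo $m+1$, let $\mathcal T$ consist of the points of $\mathcal S$ in that cell and class. Repeat the following until $\mathcal T$ is empty.

(a) Find an affine basis $u_0,\dots,u_d\in\mathcal T$ of $\mathcal T$. As long as some point of $\mathcal T$ has a barycentric coordinate of absolute value above 2, put it in place of the corresponding $u_i$.

(b) Choose positive integers $a_i$ with sum $m+1$, and record $y=\sum a_iu_i/(m+1)$. This point is integral, and lies in $\mathcal S$ and in the cell.

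(c) Add the constraint $\nabla q(y)\cdot(x-y)<0$ to the description of $\mathcal T$.

When $x^*$ is removed, (1) shows that the current $y$ is optimal. So we output the best recorded point.

For the running time, note that a $d$-dimensional lattice polytope in $[0,U]^m$ has volume between $1/d!$ and $(2U\sqrt m)^d$. Each exchange in (a) at least doubles the volume of the simplex. Step (a) thus needs polynomially many integer linear programs in $m$ variables, and each takes $m^{O(m)}$ times polynomial time [Le, Ka].

Use the barycentric coordinates $1,\dots,d$ as coordinates. After (a), the convex hull of $\mathcal T$ lies in a cube of side 4. It contains the cube of side $2/(m+1)^2$ centered at $y$, and (c) cuts off at least half of this small cube. So either the dimension drops, or the volume shrinks by a fraction at least $\frac12(2(m+1)^2)^{-m}$. If $d=0$, the set becomes empty. Each cell and class therefore takes $(m+1)^{O(m)}(1+\log U)$ rounds. ∎

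### 3.2 The Running Time

**Theorem 2:** The many-visits repairman problem can be solved in time $(2+\log K)^{n^{O(\log n)}}L^{O(1)}$, the tour being output as a sequence of blocks.

*Proof:* The algorithm of Section 1 is correct by Theorem 1. There are $n^{O(n)}$ arcs and cycles, and hence $2^{n^{O(\log n)}}$ patterns. In a pattern with unknowns $x\ge0$, the visit requirements are linear equations, and they force every $x_j\le K$. Writing $\mathrm{lat}$ for latency, we have
$$\mathrm{lat}(XY)=\mathrm{lat}(X)+\mathrm{lat}(Y)+p(X)w(Y),\qquad \mathrm{lat}(C^x)=x\,\mathrm{lat}(C)+\tbinom x2p(C)w(C).$$
The latency is therefore quadratic in $x$. Apply Proposition 1 with $m=n^{O(\log n)}$ and $U=K$. ∎

### 3.3 Other Objectives

Suppose that $\mu$ repairmen, each with a distance matrix of his own, share the visits. They may wait, so the visit times of each are integers with $C_0=0$ and $C_t\ge C_{t-1}+d_{v_{t-1}v_t}$. The horizon $\{0,\dots,T\}$, with $T$ in binary, is divided into $B$ intervals. A visit to city $i$ at time $C$ costs $f_i(C)$, where on each interval $f_i$ is either a rational affine function or $+\infty$. With $B=O(n)$ this expresses release dates, deadlines, weighted earliness and tardiness, and penalties for late jobs, provided these data depend only on the city.

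**Theorem 3:** The total cost in this model can be minimized in time $L^{\mu Bn^{O(\log n)}}$.

*Proof:* Give each city $i$, and the depot, a copy $i'$. Add arcs $i\to i'$ and $i'\to i'$ of length 1, and arcs $i'\to j$ of length $d_{ij}$. Visits to copies are free and unrestricted. Each repairman now follows a walk without waiting.

Cut each walk of an optimal solution into segments, according to the interval in which an arc ends. Keep the first arc of a segment fixed. Any rearrangement of the rest has all its visits in the same interval. Its cost is a constant plus a latency, whose weights are the slopes of the $f_i$. By Theorem 1 we may assume that every segment has $n^{O(\log n)}$ blocks.

Enumerate the patterns for all segments, omitting those that use a city where its cost is infinite. The conditions that the first and last arc of a segment end in its interval are linear inequalities. The visit requirements are linear equations, and the cost is quadratic. After adding slack variables, apply Proposition 1 with $U=\max(K,T)$. ∎

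## 4. Lower Bounds

### 4.1 A Reduction

An instance of the *timed walk problem* consists of:

- a digraph $H$ on a node set $V$, with loops allowed, and with some nodes marked initial and some final;
- integers $U\ge N\ge1$, written in binary;
- a rational $b_v$ for each node, and a rational polynomial $\Phi(y,z)$ of degree at most two.

A solution is a walk $v_1,\dots,v_N$ from an initial to a final node, together with a vector $z$ with entries in $\{0,\dots,U\}$. We assume that such a walk exists. The cost of a solution is $\sum_t t\,b_{v_t}+\Phi(y,z)$, where $y_v$ counts the visits to $v$. The *order* of the instance is $|V|+\dim z$.

**Lemma 4:** From a timed walk instance of order $\nu$ and optimum OPT, one can construct in polynomial time a repairman instance and rationals $A>0$, $A'$ such that the least latency is $A\cdot\mathrm{OPT}+A'$. The instance has $O(\nu^2)$ cities, unit weights, and distances obeying the triangle inequality. Every optimal tour begins with the walk of an optimal solution.

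*Proof:* The proof has four parts.

*(i) Separating the variables.* Call the $z_i$ and the quantities $\xi_v=U-y_v$ *primary* variables. Write down the equations
$$y_v+\xi_v=U\quad(v\in V),\qquad -\sum_v\xi_v=N-|V|U.$$
For each $z_i$ add an equation $z_i+z_i'=U$. For each pair $\zeta,\zeta'$ of distinct primary variables add $\zeta+\zeta'+\eta_{\zeta\zeta'}=2U$. Here $z_i'$ and $\eta_{\zeta\zeta'}$ are new variables. Also add the negative of each equation of these last two kinds.

Name the variables other than $y$ as $x_1,\dots,x_J$, and let them range over $\{0,\dots,R\}$, where $R=2U$. For a given walk, the solutions of the system correspond exactly to the choices of $z$. Each $x_j$ has coefficient $+1$ in some number $r_j\ge1$ of equations, and $-1$ in $r_j$ others. Moreover $\sum r_j=O(\nu^2)$. Since
$$2\zeta\zeta'=(2U-\eta_{\zeta\zeta'})^2-\zeta^2-\zeta'^2,$$
we can write $\Phi=\sum_jf_j(x_j)$ on solutions, with each $f_j$ of degree at most two.

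*(ii) The cities and the timetable.* Create a *terminal* city for each equation. The terminal of $y_v+\xi_v=U$ is the node $v$ itself. The required number of visits to a terminal is the right-hand side of its equation, plus $R$ for each coefficient $-1$. This number is positive in every case.

Let $s_1,\dots,s_r$ be the terminals where $x_j$ has coefficient $+1$. Create *private* cities $q_1,\dots,q_r$ and the cycles
$$X_j=(q_1,s_1,q_2,s_2,\dots,q_r,s_r,q_1),\qquad Y_j=(q_1,q_2,\dots,q_r,q_1).$$
Define $X_j',Y_j'$ in the same way from the terminals with coefficient $-1$ and new private cities $q_1',\dots,q_r'$. The cities $q_1,q_1'$ require $R+2$ visits, and the other private cities require $R$. Finally, create *gates* $g_1,\dots,g_{2J+1}$ and $h_1,\dots,h_{2J}$, each requiring one visit.

Divide the steps of a tour into consecutive *windows* $0,\dots,2J$. Each window owns some arcs and has a label $\lambda_c$.

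- Window 0 has $N+1$ steps and label 0. It owns the arcs of $H$, the arcs from the depot to initial nodes, and the arcs from final nodes to $g_1$.
- For $1\le j\le J$, window $j$ has the pair $(X_j,X_j')$ and label $J+j$. Window $J+j$ has the pair $(Y_j,Y_j')$ and label $2(J+j)$.
- A window $c\ge1$ whose pair $(Z,Z')$ starts at $q_1,q_1'$ owns the arcs of $Z$ and $Z'$, and those of the path $g_c,q_1,h_c,q_1',g_{c+1}$. It has $4+R|Z|$ steps, where $|Z|$ counts arcs.

The labels are strictly increasing, and no arc has two owners. Both the numbers of steps and the required visits sum to $K=N+1+8J+3R\sum r_j$.

Call a tour *legal* if it uses only owned arcs, and *punctual* if each step uses an arc owned by the window of that step. In a punctual tour, window $c\ge1$ runs from $g_c$ to $g_{c+1}$. Window $j$ thus traverses $X_j$ some number $x_j$ of times, and then $X_j'$ exactly $R-x_j$ times. The private cities force $R-x_j$ traversals of $Y_j$ and $x_j$ of $Y_j'$. The requirements of the terminals then say precisely that the equations hold. Conversely, every solution yields such a tour. So punctual tours correspond exactly to solutions of the timed walk instance.

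*(iii) Enforcing punctuality.* We first show that the sum of the labels of the arcs is the same for all legal tours. Let $\pi=J+j$ on the private cities of $x_j$, and $\pi=0$ elsewhere. An arc $(u,v)$ of window 0, or of one of the cycles, has label $\pi(u)+\pi(v)$. Every other owned arc is the only arc into, or the only arc out of, some gate. A legal tour ends at $g_{2J+1}$, so it uses each of these other arcs exactly once. Since the sum of $\pi(u)+\pi(v)$ over its arcs is $2\sum_i k_i\pi(i)$, the claim follows.

For the moment allow rational distances of either sign. With unit weights, the distance at step $t$ enters the latency with multiplier $\rho_t=K+1-t$. Let $\theta_c$ be the multiplier of the last step of window $c$, minus $\frac12$. Give the arcs of window $c$ the distance $\sigma_c$, where
$$\sigma_0=0,\qquad\sigma_{c+1}=\sigma_c+(\lambda_{c+1}-\lambda_c)/\theta_c.$$
Then
$$(\sigma_{c+1}\rho_t-\lambda_{c+1})-(\sigma_c\rho_t-\lambda_c)=(\lambda_{c+1}-\lambda_c)(\rho_t-\theta_c)/\theta_c.$$
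This is at least $1/(2K)$ if step $t$ lies in a window numbered at most $c$, and at most $-1/(2K)$ otherwise. Hence $\sigma_c\rho_t-\lambda_c$ is minimized by the window containing $t$, with margin at least $1/(2K)$. Sum over $t$ and use the claim. We find that all punctual tours have the same $\sigma$-latency, and that every other legal tour has at least $1/(2K)$ more.

*(iv) Encoding the cost.* Define further distances $\delta$, zero unless specified. An arc of window 0 entering $v\in V$ gets $-b_v$. In a punctual tour these arcs contribute $\sum_t t\,b_{v_t}-(K+1)\sum_vb_vy_v$. The unwanted second term is affine in the $\xi_v$, and we adjust the $f_j$ to cancel it.

In window $j\in\{1,\dots,J\}$, put $\alpha$ on the first arc of $X_j$ and $\alpha'$ on the arc $(q_1,h_j)$. If $\rho$ is the multiplier of the second step of this window, these contribute
$$\alpha\bigl(\rho x_j-r_jx_j(x_j-1)\bigr)+\alpha'(\rho-2r_jx_j).$$
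Choose $\alpha,\alpha'$ so that this equals $f_j(x_j)$ up to a constant. The $\delta$-latency of a punctual tour is now the cost of its solution plus a known constant.

Let $E\ge1$ bound $|\delta|$, so that every $\delta$-latency is at most $K^2E$ in absolute value. Put $d=\delta+5K^3E\,\sigma$ on owned arcs. If $E'\ge1$ bounds these numbers in absolute value, put $d=3K^2E'$ on all other arcs. Every optimal tour is then punctual.

Finally, clear denominators, and add a constant to all distances so that they are positive and within a factor 2 of each other. The triangle inequality now holds, and all latencies have undergone the same increasing affine change. All numbers have polynomial length. ∎

### 4.2 The Exponent Is Optimal

**Theorem 4:** Subset Sum with $m$ items reduces in polynomial time to the many-visits repairman problem with $2^{O(\sqrt{\log m})}$ cities, unit weights and the triangle inequality. Hence the latter problem has no $L^{n^{o(\log n)}}$-time algorithm, unless every problem in NP can be solved in time $2^{N^{o(1)}}$ on inputs of length $N$.

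The Exponential Time Hypothesis, whose refutation was recently announced, is not used. Our assumption follows from the much weaker hypothesis that satisfiability has positive power index; see [MH].

We need some known facts. Let $G$ be an acyclic digraph with a source and a sink, in which arc $e$ costs $\alpha_e+\tau\beta_e$. The least cost $g(\tau)$ of a source-sink path is concave and piecewise linear in $\tau$.

- For every integer $h\ge4$, an explicit recursive construction gives such a digraph with $h^{O(1)}$ nodes, rational coefficients of $O(\log^3h)$ bits, and at least $h^{\lfloor\log h\rfloor}$ pieces ([GR, Theorem 1 and Lemma 14], following [Ca, MS]).
- With $h^{O(1)}$ nodes there are never more than $h^{O(\log h)}$ pieces [Gu].
- All breakpoints can be found with $O(1)$ shortest path computations per piece [ES].

*Proof of Theorem 4:* Let the items be $a_1,\dots,a_m\ge0$, let the target be $T\ge0$, and put $M=2+T+\sum a_j$. By the facts above, we obtain in polynomial time a digraph $G$ with $2^{O(\sqrt{\log m})}$ nodes and at least $m+1$ breakpoints, together with the list of all its $m^{O(1)}$ breakpoints. After adding zero items we may assume that there are exactly $m+1$, say $\tau_0>\dots>\tau_m$. By subdividing arcs we may assume that $G$ is layered, with $\ell$ arcs on every source-sink path.

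*Writing the items into the breakpoints.* An affine change of the parameter makes all $\tau_j$ positive integers. Apply the further change
$$\tau\mapsto1+D\tau,\qquad D=2M\prod_{i<j}(\tau_i-\tau_j).$$
The new breakpoints, still called $\tau_j$, exceed $2M$. They are pairwise coprime, since a prime dividing two of them would divide $D$.

Put $s_0=0$ and $s_j=s_{j-1}+a_j+1$. By the Chinese remainder theorem, find an integer $\Lambda'\ge\tau_0^2$ of polynomial length with
$$\Lambda'\equiv\lceil s_j\tau_j/M\rceil\pmod{\tau_j}\qquad(j=0,\dots,m).$$
Let $\Lambda=M\Lambda'$ and $r_j=\lfloor\Lambda/\tau_j\rfloor$. Modulo $M$, the number $\Lambda/\tau_j$ lies in $[s_j,s_j+M/\tau_j)$. Therefore
$$r_j\le\Lambda/\tau_j<r_j+\tfrac12,\qquad r_j-r_{j-1}-1\equiv a_j\pmod M.\tag{2}$$
Since $\Lambda\ge M\tau_0^2$, we also have $r_0\ge2$ and $r_j-r_{j-1}\ge2$.

For $r>0$ define
$$\varphi(r)=r\,g(\Lambda/r)=\min_P\sum_{e\in P}(r\alpha_e+\Lambda\beta_e).$$
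This function is concave, and its breakpoints are exactly the numbers $\Lambda/\tau_j$. For integers $r\ge1$ put
$$\Delta(r)=2\varphi(r)-\varphi(r-\tfrac12)-\varphi(r+\tfrac12).$$
By (2), $\Delta(r)$ is positive for $r\in\{r_0,\dots,r_m\}$ and zero otherwise.

*The timed walk.* Form three *tracks*, called $0$, $1$ and *switch*, each consisting of two copies of $G$ in series. The nodes of $H$ are the arcs of the tracks, and consecutive arcs of a track are joined in $H$. A passage through a track is a *round*. We also join last arcs to first arcs, allowing any track to follow any track, except that tracks $0$ and $1$ may not follow each other directly. The first arcs of track 0 are initial, and the last arcs of all tracks are final. Take $N=U=2\ell r_m$, so that a walk has $r_m$ rounds.

In round $r$, charge $r\alpha_e+\Lambda\beta_e$ for a copy of $e$ on track 0 or 1. On the switch track, replace $r$ by $r-\frac12$ in the first half and by $r+\frac12$ in the second. A node at position $i$ of its track is visited in round $r$ at step $t=2\ell(r-1)+i$. Its charge is thus affine in $t$. We take the slope as $b_v$, and account for the constant by a linear term of $\Phi$.

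Let $Y_1$ and $Y_s$ be the numbers of rounds on track 1 and on the switch track. Both are linear in $y$. With a single variable $z$, add to $\Phi$ the penalty
$$(Y_s-m-1)^2+(Y_1-T-Mz)^2.$$

The least charge for round $r$ is $2\varphi(r)$ on track 0 or 1, and $2\varphi(r)-\Delta(r)$ on the switch track. So every solution costs at least
$$\Theta=\sum_{r=1}^{r_m}2\varphi(r)-\sum_{j=0}^m\Delta(r_j),$$
which we can compute by summing arithmetic progressions. Equality holds exactly when every round follows a cheapest path through its track, the switch rounds are precisely $r_0,\dots,r_m$, and $Y_1=T+Mz$.

With these switch rounds, the walk stays on track 0 before round $r_0$. Between rounds $r_{j-1}$ and $r_j$ it stays on one track, freely chosen. If $I$ is the set of $j$ for which it chooses track 1, then (2) gives $Y_1\equiv\sum_{j\in I}a_j\pmod M$. Both this sum and $T$ lie in $[0,M)$. So a suitable $z\in\{0,\dots,U\}$ exists exactly when $\sum_{j\in I}a_j=T$.

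Thus the optimum equals $\Theta$ if and only if the Subset Sum instance is solvable. The order is $2^{O(\sqrt{\log m})}$, and Lemma 4 completes the reduction. For this number of cities, $n^{o(\log n)}=m^{o(1)}$. The second assertion follows because Subset Sum is NP-complete. ∎

The same instances show, with no complexity assumption, that Theorem 1 is tight.

**Corollary:** For infinitely many $n$ there are instances with unit weights in which every optimal tour needs $n^{\Omega(\log n)}$ blocks.

*Proof:* Take all items and the target to be zero. In an optimal tour, rounds $r_0+1,\dots,r_{m-1}+1$ follow shortest paths for parameters interior to $m$ different pieces of $\varphi$. They are therefore $m$ different subwalks, each on $2\ell\le n$ cities. A concatenation of $B$ blocks has at most $2nB$ different subwalks of that length: at most $n$ inside each block, and at most $n$ across each boundary. Hence $B\ge m/(2n)$, while $n=2^{O(\sqrt{\log m})}$. ∎

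### 4.3 No Fixed Polynomial

Theorem 4 leaves room for a bound $f(n)L^{O(1)}$ with a very large $f$. We now exclude this as well.

**Theorem 5:** The many-visits repairman problem is W[1]-hard with parameter $n$, even with unit weights and the triangle inequality.

Integer quadratic programming is W[1]-hard in the number of variables [He], but that proof uses more constraints than we can afford. We instead store a list in a few large numbers, in the spirit of [NgP].

*Proof:* Take $H$ to be a single node and $N=1$. Lemma 4 then reduces the minimization of any quadratic polynomial over $\{0,\dots,U\}^{\nu}$ to our problem on $O(\nu^2)$ cities. It is W[1]-hard, with parameter $\kappa$, to decide whether some $\kappa$ of the positive integers $a_1,\dots,a_m$ have sum $T$ [DF]. So it suffices to express this question with $O(\kappa)$ variables.

Let $M=1+\max a_j$ and $b=M+2$. Define $u_0=0$, $u_1=1$ and $u_{j+1}=bu_j-u_{j-1}$, so that $u_{j+1}\ge(M+1)u_j$. The form $\psi(x,y)=x^2-bxy+y^2$ equals 1 at every pair $(u_{j+1},u_j)$. Consider the integer points with
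$$1\le y\le u_m,\qquad u_mx\ge u_{m+1}y.\tag{3}$$
The function $\psi(r,1)$ increases for $r\ge b/2$. Hence (3) implies $\psi(x,y)/y^2\ge1/u_m^2$, and so $\psi(x,y)\ge1$. For the same reason, the pairs $(u_{j+1},u_j)$ with $1\le j\le m$ satisfy (3).

These pairs are the only points of (3) with $\psi=1$. Indeed, if $\psi(x,y)=1$ and $x>y\ge1$, then $(y,by-x)$ is another solution, and $0\le by-x=(y^2-1)/x<y$. This descent ends at $(1,0)=(u_1,u_0)$.

Put $t_1=a_1$, and let $t_{j+1}$ be the least integer that is at least $t_ju_{j+1}/u_j$ and congruent to $a_{j+1}$ modulo $M$. Since $u_{j+1}/u_j\ge M+1$, the intervals $[t_j/u_j,(t_j+1)/u_j)$ are nested. Therefore
$$\lfloor t_mu_j/u_m\rfloor=t_j\equiv a_j\pmod M\qquad(1\le j\le m).$$

For $i=1,\dots,\kappa$, take nonnegative integer variables $x_i,y_i,h_i,c_i,e_i$. Require that $(x_i,y_i)$ satisfy (3), and that
$$t_my_i=u_m(Mh_i+c_i)+e_i,\qquad e_i<u_m,\qquad c_i<M.$$
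Require also $y_1<\dots<y_\kappa$ and $\sum c_i=T$. If $y_i=u_j$, these conditions force $c_i=a_j$. So the system has a solution with $\sum\psi(x_i,y_i)\le\kappa$ exactly when the answer to our question is yes.

Turn the inequalities into equations with slack variables. Choose $U$ large enough to contain all such solutions, and add to the objective a sufficiently large multiple of the squared residual of each equation. There are $O(\kappa)$ variables, and all numbers have polynomial length. ∎

### 4.4 General Step Costs

In the model of [Ps], a step from $i$ to $j$ costs $c_{ij}(z)$, where $z$ is the vector of visits still to be made on leaving $i$. Constant costs give the problem of [CP], with a free endpoint. Latency is the linear case $c_{ij}(z)=d_{ij}\sum_h w_hz_h$.

**Theorem 6:** Let the $c_{ij}$ be rational polynomials given in the input.

(a) If their degree is at most one, the problem is solvable in polynomial time for every fixed $n$.

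(b) If degree two is allowed, its decision version is PSPACE-complete for some fixed $n$.

*Proof:* (a) The cost of a tour is pairwise. There are $O(n!)$ cycles, so Lemma 1 bounds the number of blocks by a function of $n$. The cost of a pattern is quadratic in its unknowns, and Proposition 1 applies.

(b) A tour can be guessed step by step in polynomial space. For hardness, fix a deterministic linear bounded automaton with a PSPACE-complete language. Store the two parts of its tape as numerals in two integer counters, and use a third for scratch.

Moving the head requires only adding constants, multiplying by a constant, and dividing by a constant with remainder. The last two are done by a nondeterministic loop. Subtract $\alpha$ from one counter and add $\alpha'$ to another, any number of times. Then subtract a guessed remainder in $\{0,\dots,\alpha-1\}$, and test the first counter for zero. Only the correct choices pass the test, even if counters may go negative.

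We obtain a fixed flow chart whose nodes add constants to counters or test a counter for zero. An input with numeral $x$ is accepted exactly when, from counters $(x,0,0)$, some path reaches the accepting node and passes all its tests. Such a path has at most $Z$ nodes, for a known $Z$ that is singly exponential in the input length.

The cities are the nodes of the chart, a *loading* city that adds 1 to the first counter, and a *cleaning* city. The loading city requires $x$ visits, the accepting node one, and the other nodes $Z$ each. The cleaning city requires one more visit than all the others together. Each counter is an affine function of $z$. The step costs are:

- zero from the depot to the loading city, and on the loop there;
- $z_{\rm load}$ from the loading city to the start of the chart;
- the square of the tested counter on chart arcs leaving a test, and zero on other chart arcs;
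- $z_{\rm accept}$ on arcs into or out of the cleaning city;
- one on all other arcs.

No step has negative cost. A tour of cost zero must load $x$ and then follow an accepting computation. Conversely, an accepting computation extends to such a tour: use up the remaining visits alternately with the cleaning city, and finish on its loop. ∎

## 5. Discussion

The three lowest degrees of step cost behave quite differently. Degree zero admits time $f(n)L^{O(1)}$ by [CP]. Degree one is polynomial for fixed $n$ but W[1]-hard, and degree two is PSPACE-complete already for a fixed $n$. For latency, the number of blocks needed in the worst case is $n^{\Theta(\log n)}$. Under the assumption of Theorem 4, so is the exponent of the running time.

Our algorithm is not a practical one, since it enumerates all patterns. The lower bounds, for their part, use very long numbers and asymmetric distances. They do not rule out a fast method for the small separation times found at an airport, and we do not know whether they hold for symmetric distances. Two further questions remain open. The constant in $n^{\Theta(\log n)}$ is undetermined. For general affine step costs we have only the factorial bound from Lemma 1, since the proof of Lemma 2 uses the product form of latency.
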